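# How Often Must a Laplacian Representation Be Updated? A Nearly Tight Trade-off for Planning with a Simulator and Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian representations describe the states of a reinforcement learning problem by a few slowly varying features. These features depend on the policy, so they can be pretrained once or updated online. We determine what the updates are worth for control in a discounted problem with horizon $H$. We assume a simulator that is also available at decision time, a start distribution that covers all policies, and a representation learner of constant accuracy. The last assumption holds if the $(d+1)$-st Laplacian eigenvalue of every restarted policy chain is bounded below and the Asymmetric Graph Drawing Objective is minimized up to a small constant.

For a fixed accuracy constant and a fixed number of actions, $u$ updates suffice for $\epsilon$-optimal control at cost $\exp(\widetilde O(1+H/(u+1)))$. With $\widetilde O(H)$ updates the cost is polynomial. No value function needs to be representable, and there is no approximation error floor. Conversely, for a worst-case learner of the same accuracy, every planner has cost at least $2^{H/(2u+2)}/\mathrm{poly}(H)$. We also give problems where exact eigenvectors of the uniform policy leave the cost exponential, while exact online eigenvectors make it polynomial.

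## 1 Introduction

A reinforcement learning (RL) agent in a large environment has to work with a compressed description of its states. Such a representation is useful if it lets the agent find a good policy at a reasonable cost.

The Laplacian representation consists of the eigenvectors with the $d$ smallest eigenvalues of the transition graph's Laplacian (Mahadevan & Maggioni, 2007). It needs no rewards and can be learned from sampled transitions (Wu et al., 2018; Wang et al., 2021; Gomez et al., 2023).

The graph depends on the policy. The usual practice is to learn the representation for the uniform policy and freeze it. Klissarov & Machado (2023) instead updated it during training. Ahmed et al. (2025), the starting point of this work, introduced the Asymmetric Graph Drawing Objective (AGDO) and studied its convergence under a drifting policy. Two questions behind that work remain. Is an online Laplacian representation enough to find a near-optimal policy? How much is lost by updating it rarely, or never?

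We answer both for planning with a simulator, under a coverage assumption and for a learner of constant accuracy $\lambda$. For fixed $\lambda$ and a fixed number of actions, the worst-case cost with $u$ updates satisfies

$$\log(\text{cost})=\widetilde\Theta\Big(1+\frac{H}{u+1}\Big).$$

The worst case is over environments and over learners of that accuracy. When the remaining parameters are polynomial in $H$, polynomial cost is attainable with $O(H\log^3H)$ updates and requires $\Omega(H/\log H)$ updates. The upper bound has no explicit dependence on the number of states. It reaches any accuracy $\epsilon$ without improving the features.

The main observation is that an error in a value function survives a short lookahead only if one behavior can stay where the error is positive and another where it is negative. The error is then a slow mode of the mixture of these behaviors, so the Laplacian representation of that mixture detects it. The relevant mixtures change as planning proceeds, which is why the representation must be updated.

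## 2 Literature Review

**Proto-Value Functions.** Petrik (2007) analyzed value approximation with Laplacian bases. Giorgi et al. (2026) treat learned features and non-reversible chains for a fixed policy. Their bound has a truncation term proportional to $(\lambda_2\lambda_{d+1})^{-1/2}$ and a term involving an eigengap. Neither vanishes for fixed features. Shehmar et al. (2026) show empirically that Laplacian features help decision-time planning.

**Planning with a Simulator.** Sparse sampling needs no features but is exponential in the horizon (Kearns et al., 2002). Beck et al. (2023) obtain cost polynomial in $1/\epsilon$ for a fixed discount. Fitted value iteration pays for its inherent Bellman error (Munos & Szepesvári, 2008), and approximately linear values can leave a problem exponentially hard (Du et al., 2020). The polynomial query bounds of Weisz et al. (2021) and Mhammedi et al. (2024) assume realizable value functions.

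**Limited Adaptivity.** Huang et al. (2022) bound the number of policy deployments needed in linear MDPs. In our model interaction is fully adaptive, and only the representation updates are limited. Our hard instances adapt the rich-observation combination lock of Krishnamurthy et al. (2016).

**Techniques We Build On.** Alternating Bellman steps with adaptive low-dimensional corrections goes back to Bertsekas & Castañon (1989). We also use a variant of the geometric lookahead of Efroni et al. (2018), exponential-weights boosting (Freund & Schapire, 1997), and the idea of carrying compression errors forward (Seide et al., 2014). Lemma 2 is related to the analysis of spectral contrastive learning by HaoChen et al. (2021). Lemma 4 is a composable form of the multilevel method of Giles (2008) and Beck et al. (2023).

To our knowledge, earlier work gives neither an optimal-control guarantee from Laplacian features of constant accuracy nor a bound on the number of updates that control requires.

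## 3 Preliminaries

**Notation.** We write $\mathrm{clip}_{c}$ for truncation to $[-c,c]$ and $\mathrm{clip}_{[0,1]}$ for truncation to $[0,1]$. Maxima and inequalities between functions are pointwise.

**Reinforcement Learning.** A Markov decision process (MDP) has a finite state space $\mathcal S$, $A\ge2$ actions, a kernel $\mathcal T$, rewards $r(s,a)\in[0,1]$ and an initial law $\mu_0$. The discount is $\gamma=1-1/H$ for an integer $H\ge 2$. Put $\mathcal T_af(s)=\sum_{s'}\mathcal T(s'|s,a)f(s')$. Returns are normalized as $J(\pi)=(1-\gamma)\mathbb E\sum_t\gamma^tr(s_t,a_t)$, with optimum $J^*$. The optimal value function takes values in $[0,1]$ and satisfies $V^*=\max_a[(1-\gamma)r(\cdot,a)+\gamma\mathcal T_aV^*]$.

**Laplacian Representation.** Fix $\lambda\in(0,1/20]$, and set $\delta=\lambda/4$ and $\beta=1-\delta$. A stationary policy $\pi$ with transition matrix $P^\pi$ and a distribution $\nu$ define the *restart chain*

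$$P=\beta P^\pi+\delta\mathbf 1\nu^\top .$$

Its stationary law is $\rho=\nu G^\pi$, where $G^\pi=\delta\sum_{t\ge0}\beta^t(P^\pi)^t$. Unmarked norms and inner products are those of $L^2(\rho)$. The Laplacian is $L=I-(P+P^*)/2$, with eigenvalues $0=\lambda_1\le\lambda_2\le\dots\le2$. For a stationary transition $(s,s')$,

$$\mathcal E(f):=\langle f,Lf\rangle=\tfrac12\mathbb E(f(s)-f(s'))^2\le2\|f\|^2 .$$

**Learning the Laplacian Representation.** For $\phi:\mathcal S\to\mathbb R^d$, the value of AGDO with barrier coefficient $b$ is

$$\mathcal L(\phi)=\sum_i\mathcal E(\phi_i)+b\sum_{j<i}\langle\phi_i,\phi_j\rangle^2+\frac b2\sum_i(\|\phi_i\|^2-1)^2. \tag{1}$$

Stop-gradient operators do not affect this value, so we omit them. Let $\Pi$ be the orthogonal projection onto the span of $\phi_1,\dots,\phi_d$.

## 4 Planning with an Online Laplacian Representation

### 4.1 Problem Definition

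A *simulator call* draws a state from $\mu_0$, draws a state from a distribution $\mu$, or returns the reward and a next state for an action at a previously seen state.

An *update* gives a representation learner a list of $N_0\ge1$ pairs of seen states and receives a map $\phi:\mathcal S\to\mathbb R^d$. The planner can evaluate this map on any state it sees. The learner may depend on the MDP and on earlier updates.

After training, the planner outputs a policy, which may call the simulator to choose its actions. Its *cost* is the number of simulator calls, feature evaluations and arithmetic operations used in training, plus the largest number used for one action. The learner's internal computation is not included.

**Assumption 1.** *Whenever the list consists of independent stationary transitions of a restart chain, the returned $\phi$ satisfies the following with probability at least $1-\kappa$, given the past:*

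$$\mathcal E(h)+\|\Pi h\|^2\ge\lambda\quad\text{for all } h:\mathcal S\to[-1,1]\text{ with }\|h\|^2\ge\tfrac12 . \tag{2}$$

**Assumption 2.** *For every policy started from $\mu_0$, possibly time-dependent, $\Pr(s_t=s)\le C\mu(s)$ for all $t$ and $s$.*

Assumption 2 is standard concentrability (Chen & Jiang, 2019). Assumption 1 says that a large, slowly varying function cannot be almost orthogonal to the features. It does not involve rewards or value functions. The next lemma connects it to AGDO. All proofs are in Appendix A.

**Lemma 1.** *Consider a restart chain whose stationary law is supported on more than $d$ states.*

*(a) If $b\ge4$, $\lambda_{d+1}\ge20\lambda$ and $\mathcal L(\phi)\le\min\mathcal L+5\lambda$, then (2) holds.*

*(b) If $\mathcal T=\theta\mathcal T'+(1-\theta)\mathcal T''$, where the kernel $\mathcal T'$ has rank at most $d$ and the kernel $\mathcal T''$ is arbitrary, then $\lambda_{d+1}\ge\theta/2$.*

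Part (a) needs no eigengap, reversibility or lower bound on $\rho$. By part (b), the eigenvalue condition holds for a suitable constant $\lambda$ even if 99% of the kernel is unstructured.

### 4.2 Correcting One Residual

A *two-policy process* is given by stationary policies $\pi_+,\pi_-$ and a law $\bar\nu$ on $\mathcal S\times\{\pm1\}$. It draws $(s,\xi)\sim\bar\nu$ and follows $\pi_\xi$. At each step it redraws $(s,\xi)$ with probability $\delta$. Its stationary law is $\bar\rho(\cdot,\xi)=\bar\nu(\cdot,\xi)G^{\pi_\xi}$.

With the signs erased, its stationary transitions are those of a restart chain. The restart law is the state marginal of $\bar\nu$, and the policy is $\sum_\xi\bar\rho(\xi|s)\pi_\xi(a|s)$.

**Lemma 2.** *Suppose $\phi$ satisfies (2) for this chain. Regress $\xi$ on $\phi(s)$ by least squares, using $N_1=O(d/\lambda^2)$ fresh draws from $\bar\rho$, and let $g$ be the fit clipped to $[-1,1]$. Then, for every $x:\mathcal S\to[-1,1]$,*

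$$\mathbb E_g\,\mathbb E_{\bar\rho}\big[\xi\,(x(s)-g(s))\big]\le1-\lambda/32 .$$

We next obtain one correction that works against all policies. For $y:\mathcal S\to\mathbb R$, define the soft value $\Psi_y$ and the policy $\pi_y$ by

$$\Psi_y=\delta y+\beta\log\Big(\frac1A\sum_ae^{\mathcal T_a\Psi_y}\Big),\qquad \pi_y(a|s)\propto e^{\mathcal T_a\Psi_y(s)} .$$

Given $\zeta\in(0,1)$, set

$$\alpha=1-\frac{\lambda}{128},\qquad\eta=\frac{\lambda\delta}{512},\qquad R=\big\lceil2^{18}\lambda^{-3}\log(2A^{1/\delta}/\zeta)\big\rceil .$$

**Algorithm 1: Correct$(x)$**

1. Set $y=0$.
2. For $i=1,\dots,R$:
   - Form the two-policy process with $\pi_\xi=\pi_{\xi y}$ and $\bar\nu(s,\xi)\propto\mu(s)e^{\Psi_{\xi y}(s)}$.
   - Update the representation on its transitions, and fit $g_i$ as in Lemma 2.
   - Set $y\leftarrow y+\eta(x-g_i)$.
3. Return $f=\frac1R\sum_ig_i$.

Within this loop each action probability changes by a factor of at most $e^{4\eta}$ per step. The representation is thus learned alongside two slowly drifting policies. Write $\mathcal Gx=\max_\pi|G^\pi x|$, with the maximum over stationary policies.

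**Lemma 3.** *Under Assumption 1, if $\|x\|_\infty\le1$, then Algorithm 1 returns $f$ with $\|f\|_\infty\le1$. With probability at least $1-\zeta-R\kappa$,*

$$\mu\{s:\mathcal G(x-f)(s)>\alpha\}\le\zeta .$$

### 4.3 Analysis of the Online Planner

Let $H\ge1/\delta$ and $\Gamma=(1-\beta/\gamma)/\delta$. Define $\mathcal BV$ as the unique solution $U$ of

$$U=\delta\Gamma V+\beta\max_a\Big[\tfrac{1-\gamma}{\gamma}r(\cdot,a)+\mathcal T_aU\Big]. \tag{3}$$

This is a lookahead of expected depth about $1/\delta$, and $V^*$ is its fixed point.

The planner keeps its value estimate as a sum of residuals $\Delta_0,\dots,\Delta_n$ with $\|\Delta_j\|_\infty\le\alpha^j$. What the features miss at one level is carried to the next level, where it is smaller by the factor $\alpha$. The stride $k$ is the number of lookaheads between corrections. Set

$$T=\Big\lceil\frac Hk\log\frac{16H}\epsilon\Big\rceil,\qquad n=\Big\lceil\frac{128}\lambda\log\frac{16H^2}\epsilon\Big\rceil,\qquad\zeta=\frac{\epsilon}{32(n+1)CH^2T}.$$

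**Algorithm 2: Online Laplacian planning**

1. Set $\Delta_0=\dots=\Delta_n=0$.
2. Repeat $T$ times:
   - For $0\le j\le n$, let $f_j=\alpha^j\,\mathrm{Correct}(\alpha^{-j}\Delta_j)$.
   - Let $W_j=\sum_{i<j}\Delta_i+\sum_{i=j}^{n}f_i$ and $U_j=\mathrm{clip}_{[0,1]}\,\mathcal B^kW_j$.
   - Set $\Delta_0\leftarrow U_0$ and $\Delta_j\leftarrow\mathrm{clip}_{\alpha^j}(U_j-U_{j-1})$ for $1\le j\le n$.
3. Act greedily with respect to $V=\sum_j\Delta_j$.

Only the corrections $f_j$ are stored. All other functions are estimated by simulation when needed. Level $j$ involves at most $k(j+1)$ nested lookaheads, however many iterations have passed.

To account for this simulation, fix $K\ge1$. Say that a function bounded by $K$ has *price* $c\ge1$ if, at any seen state and for any $\sigma\in(0,K)$, it can be estimated with root-mean-square error at most $\sigma$ in $c(K/\sigma)^p$ operations.

**Lemma 4.** *There is $p=O(\lambda^{-1}\log(A/\lambda))$ for which the following hold.*

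*(a) If $U$ has price $c$, then $(\mathcal T_aU(s))_a$ can be estimated in the maximum norm with root-mean-square error $(1+\delta/4)e$, using $O(A^2\delta^{-2})\,c(K/e)^p$ operations.*

*(b) Let $U(s)=\delta y(s)+\beta F(s,(\mathcal T_aU(s))_a)$ be bounded by $K$. Suppose $F(s,\cdot)$ is 1-Lipschitz in the maximum norm and computable in $O(A)$ operations. If $y$ has price $c$, then $U$ has price $2^{p+2}c$.*

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $H\ge4/\lambda$ and $\epsilon\in(0,1)$, and put $\Lambda=\log(2CHdN_0/\epsilon)$. There are constants $c,c'$, depending only on $A$ and $\lambda$, with the following properties.*

*(a) For every integer $1\le k\le H$, Algorithm 2 can be implemented with $u\le c(H/k)\Lambda^3$ updates and cost at most*

$$c\exp\big(O(k\Lambda\,\lambda^{-2}\log(A/\lambda))\big).$$

*Its policy satisfies $\mathbb EJ(\hat\pi)\ge J^*-\epsilon-u\kappa$. For $k=1$ and fixed $A,\lambda$, the cost is polynomial in $C,H,d,N_0$ and $1/\epsilon$.*

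*(b) For every $u\ge0$, some planner with at most $u$ updates has the same guarantee at cost at most*

$$\exp\Big(c'\Big(\Lambda+\frac{H\Lambda^4}{u+1}\Big)\Big).$$

The proof also applies to an idealized learner that is told the chain and returns its exact eigenvectors.

## 5 Lower Bounds

We show that the factor $H/(u+1)$ is necessary. The bound allows updates to be made in $u$ rounds of up to $B$ simultaneous updates, so it also covers pretraining on many policies at once.

**Theorem 2.** *For all $H\ge2$, $u\ge0$ and $B,N_0\ge1$, there is a family of MDPs and learners satisfying Assumptions 1 and 2 with*

$$A=3,\qquad d=4H,\qquad C=8000BH^2,\qquad \kappa=e^{-N_0/5000}.$$

*Any planner that uses at most $u$ rounds and achieves $\mathbb EJ(\hat\pi)\ge J^*-1/10$ throughout this family has cost*

$$\Omega\big(2^{H/(2u+2)}/(BH^2)\big).$$

Theorem 2 uses a learner chosen for the purpose among those satisfying Assumption 1. The next result concerns exact eigenvectors.

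**Theorem 3.** *The following hold with $A=3$, uniform $\mu$ and $C=O(H^2)$.*

*(a) Let $\lambda=1/80$, $H\ge320$ and $d'\ge1$. There is a family of MDPs on which a planner with no updates needs cost $\Omega(2^{H/2}/H^2)$ to reach expected suboptimality $1/10$, even when given $d'$ exact bottom eigenvectors of the uniform policy's chain with restart law $\mu$. On the same family, Algorithm 2 with $k=1$ and $4H$ exact online eigenvectors reaches expected suboptimality $\epsilon$ at cost $\mathrm{poly}(H/\epsilon)$.*

*(b) Let $\lambda\le1/80$ and let $H$ be sufficiently large. There are $\epsilon>0$ and a family of MDPs on which the constant eigenvector satisfies (2) for every restart chain. With a learner that returns it, expected suboptimality $\epsilon$ requires cost $(CH/\epsilon)^{\Omega(1/\lambda)}$, whatever the number of updates.*

## 6 Conclusion

With a simulator and coverage, a Laplacian representation of constant accuracy supports control to any accuracy, at polynomial cost for fixed $A$ and $\lambda$. In the worst case this requires a number of updates proportional to the horizon, up to logarithmic factors.

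The planner is a complexity result, and its constants are far from practical. The best degree of the polynomial lies between $\Omega(\lambda^{-1})$ and $O(\lambda^{-2}\log(A/\lambda))$. We assume that the learner attains its constant accuracy, and do not prove that gradient descent on a neural network does so. It remains open whether Theorem 2 holds for exact eigenvectors of adaptively chosen chains.

## A Proofs

### A.1 Proof of Lemma 1

(a) Let $\Sigma f=\sum_i\langle f,\phi_i\rangle\phi_i$. Expanding (1) in the Hilbert–Schmidt norm gives

$$\mathcal L(\phi)=\frac{bd}2+\frac1{2b}\big(\|bI-L-b\Sigma\|_{HS}^2-\|bI-L\|_{HS}^2\big).$$

Since $bI-L\succeq0$, the Eckart–Young theorem gives $\min\mathcal L=\sum_{i\le d}\omega(\lambda_i)$, where $\omega(t)=t-t^2/(2b)$. On $[0,2]$ we have $\omega'\ge1/2$.

Let $f$ be a unit vector orthogonal to all $\phi_i$, and put $e=\mathcal E(f)$. Appending $\sqrt{1-e/b}\,f$ to $\phi$ increases the loss by exactly $\omega(e)$. Comparison with the minimum over $d+1$ features gives $\omega(e)\ge\omega(\lambda_{d+1})-5\lambda$. Hence $e\ge\lambda_{d+1}-10\lambda\ge10\lambda$. For every $h$, therefore,

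$$10\lambda\|h-\Pi h\|^2\le\mathcal E(h-\Pi h)\le2\mathcal E(h)+4\|\Pi h\|^2 .$$

Since $10\lambda\le1$, we get $10\lambda\|h\|^2\le5(\mathcal E(h)+\|\Pi h\|^2)$, which implies (2).

(b) Write $P=\beta\theta P'+wP''+\delta\mathbf 1\nu^\top$ with $w=\beta(1-\theta)$. The range of $P'$ has dimension at most $d$ and contains the constants. For $f$ orthogonal to it, $\langle f,Pf\rangle=w\langle f,P''f\rangle$. Jensen's inequality and $w\rho P''\le\rho$ give $w\|P''f\|^2\le\|f\|^2$. Thus

$$\mathcal E(f)\ge(1-\sqrt w)\|f\|^2\ge\tfrac\theta2\|f\|^2,$$

and the Courant–Fischer theorem completes the proof. ∎

### A.2 Proof of Lemma 2

Let $h(s)=\mathbb E[\xi|s]$ and $v=\mathbb E(\xi-h(s))^2=1-\|h\|^2$. The sign changes only at a restart, where it is redrawn independently from its stationary marginal. So $\mathbb E(\xi-\xi')^2\le2\delta$. The triangle inequality gives

$$\mathcal E(h)\le\tfrac12\big(2\sqrt v+\sqrt{2\delta}\big)^2\le4v+\lambda/2 .$$

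If $v\le1/2$, then (2) yields $v+\|\Pi h\|^2\ge\lambda/8$. This inequality is trivial if $v>1/2$.

Clipped linear functions of $\phi$ have pseudo-dimension at most $d$. The expected uniform deviation of their empirical squared losses is therefore $O(\sqrt{d/N_1})$ (Anthony & Bartlett, 1999). Choose $N_1$ to make it at most $\lambda/16$. Clipping does not increase the empirical loss, and the expected least empirical loss is at most the least population loss. Hence

$$1-2\,\mathbb E_g\mathbb E[\xi g]\le\mathbb E_g\mathbb E(\xi-g)^2\le1-\|\Pi h\|^2+\lambda/16 .$$

Also $\mathbb E[\xi x]=\langle h,x\rangle\le\|h\|\le1-v/2$. Combining these bounds,

$$\mathbb E_g\mathbb E[\xi(x-g)]\le1-\tfrac12(v+\|\Pi h\|^2)+\lambda/32\le1-\lambda/32 .\qquad∎$$

### A.3 Proof of Lemma 3

The bound $\|f\|_\infty\le1$ is immediate. The equation defining $\Psi_y$ is a $\beta$-contraction, so $\Psi_0=0$ and $\|\Psi_y-\Psi_{y'}\|_\infty\le\|y-y'\|_\infty$. A log-mean-exp is at least the maximum minus $\log A$, so

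$$\Psi_y\ge G^\pi y-\delta^{-1}\log A\quad\text{for every stationary }\pi. \tag{4}$$

Define $Z(y)=\frac12\sum_\xi\mathbb E_\mu e^{\Psi_{\xi y}}$, so that $Z(0)=1$. In step $i$, put $z=\eta(x-g_i)$ and $D_\xi=\Psi_{\xi(y+z)}-\Psi_{\xi y}$. Then $|D_\xi|\le2\eta$, and Hoeffding's lemma gives

$$D_\xi=\delta\xi z+\beta\log\sum_a\pi_\xi(a|\cdot)e^{\mathcal T_aD_\xi}\le\delta\xi z+\beta P^{\pi_\xi}D_\xi+2\eta^2 .$$

Iterating yields $D_\xi\le G^{\pi_\xi}(\xi z)+2\eta^2/\delta$. Write $e_i=\mathbb E_{\bar\rho}[\xi(x-g_i)]$. A second use of Hoeffding's lemma gives

$$\log\frac{Z(y+z)}{Z(y)}=\log\mathbb E_{\bar\nu}e^{D_\xi(s)}\le\eta e_i+\frac{4\eta^2}\delta=\eta\Big(e_i+\frac\lambda{128}\Big).$$

Let $\tilde e_i=e_i$ if update $i$ satisfies (2), and $\tilde e_i=0$ otherwise. These variables lie in $[-2,2]$. By Lemma 2, their conditional means are at most $1-\lambda/32$. By the Azuma–Hoeffding inequality, their average exceeds $1-3\lambda/128$ with probability at most $\exp(-R\lambda^2/2^{17})\le\zeta$.

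So, with probability at least $1-\zeta-R\kappa$, the final $y=\eta R(x-f)$ satisfies $\log Z(y)\le\eta R(1-\lambda/64)$. For $E=\{\mathcal G(x-f)>\alpha\}$, inequality (4) gives $Z(y)\ge\frac12\mu(E)A^{-1/\delta}e^{\eta R\alpha}$. Therefore

$$\mu(E)\le2A^{1/\delta}e^{-\eta R\lambda/128}\le\zeta .\qquad∎$$

### A.4 Proof of Lemma 4

(a) Let $\hat U_l$ be the estimator with error $2^le$. When $2^le\ge K$, use the estimate zero at no cost. Put $m_0=\lceil288A/\delta^2\rceil$. For each action $a$ and each $l\ge0$ with $2^le<K$, average $m_08^l$ independent copies of

$$\hat U_l(s')-\hat U_{l+1}(s'),\qquad s'\sim\mathcal T(\cdot|s,a),$$

and sum these averages over $l$.

The mean telescopes to $\mathbb E\hat U_0(s')$, which is within $e$ of $\mathcal T_aU(s)$. The variance is at most $\sum_l9\cdot4^le^2/(m_08^l)\le18e^2/m_0$. The root-mean-square error in the maximum norm is thus at most

$$e\big(1+\sqrt{18A/m_0}\big)\le(1+\delta/4)e.$$

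For $p\ge4$ the costs form a convergent geometric series, with sum $O(Am_0)\,c(K/e)^p$.

(b) To reach error $\sigma<K$, estimate $y(s)$ with error $\sigma/2$ and apply (a) with $e=(1+\delta/4)\sigma$. This calls the estimator of $U$ only with errors at least $e$, so the recursion terminates. By induction the resulting error is at most

$$\delta\sigma/2+(1-\delta)(1+\delta/4)^2\sigma\le\sigma,$$

and the cost is at most

$$\big[2^p+O(A^2\delta^{-2})(1+\delta/4)^{-p}\,2^{p+2}+O(A)\big]\,c(K/\sigma)^p .$$

A suitable $p=O(\delta^{-1}\log(A/\delta))$ makes the second term at most $2^{p+1}$ and the third at most $2^p$. ∎

### A.5 Proof of Theorem 1

**Step 1: the lookahead.** Since $H\ge1/\delta$ and $\delta\le1/2$, we have $\Gamma=(1-1/(\delta H))/\gamma\in[0,\gamma]$. Substitution in (3) shows that $\mathcal BV^*=V^*$ and $\|\mathcal BV\|_\infty\le\Gamma\|V\|_\infty+1-\Gamma$.

If $\pi$ attains the maximum in (3) for $V$, then $\mathcal BV-\mathcal BW\le\delta\Gamma(V-W)+\beta P^\pi(\mathcal BV-\mathcal BW)$. Iterating, and then exchanging $V$ and $W$, gives

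$$|\mathcal BV-\mathcal BW|\le\gamma\,\mathcal G(V-W). \tag{5}$$

Let $My=\max_a\mathcal T_ay$, and define the seminorm $\|y\|_*=\sup_{t\ge0}\mathbb E_{\mu_0}M^t|y|$. By dynamic programming, this is the supremum of $\mathbb E|y(s_t)|$ over policies and times. Assumption 2 and the bound $\mathcal Gy\le\delta\sum_t\beta^tM^t|y|$ give

$$\|\mathcal Gy\|_*\le\|y\|_*\le C\,\mathbb E_\mu|y| . \tag{6}$$

**Step 2: one iteration.** Assume for now that Algorithm 1 samples exactly. By Lemma 3, all its calls succeed except with probability $T(n+1)\zeta+u\kappa\le\epsilon/32+u\kappa$. We work on this event.

Let $V$ and $V'$ be the estimates before and after an iteration. Put $W_{n+1}=V$ and $U_{n+1}=\mathrm{clip}_{[0,1]}\mathcal B^kV$. For $0\le j\le n$ we have $W_{j+1}-W_j=\Delta_j-f_j$, and

$$\mathcal G(\Delta_j-f_j)\le\alpha^{j+1}+2\cdot\mathbf 1_{E_j}\quad\text{for a set }E_j\text{ with }\mu(E_j)\le\zeta .$$

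The operator $\mathcal G$ is subadditive and fixes nonnegative constants. Moreover, $|y|\le y'$ implies $\mathcal Gy\le\mathcal Gy'$. Applying (5) $k$ times therefore gives

$$|U_{j+1}-U_j|\le\alpha^{j+1}+2\,\mathcal G^{k-1}\mathbf 1_{E_j}.$$

Compare $V'$ with the telescoping sum $U_{n+1}=U_0+\sum_{j=0}^n(U_{j+1}-U_j)$. The first $n$ differences are clipped and the last is dropped. By (6),

$$\|V'-U_{n+1}\|_*\le\chi:=\alpha^{n+1}+2(n+1)C\zeta .$$

Equations (5) and (6) now give $\|V'-V^*\|_*\le\gamma^k\|V-V^*\|_*+\chi$. After $T$ iterations, $\|V-V^*\|_*\le\gamma^{kT}+H\chi$.

**Step 3: the policy.** At each state, estimate $(\mathcal T_aV)_a$ with expected maximum error at most $\epsilon/(16H)$. Choose the action maximizing the resulting estimate of $(1-\gamma)r+\gamma\mathcal T_aV$. Its expected optimality gap at $s$ is at most $2M|V-V^*|(s)+\epsilon/(8H)$. The performance difference identity gives

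$$J^*-J(\hat\pi)\le2H(\gamma^{kT}+H\chi)+\epsilon/8\le\epsilon/2 .$$

**Step 4: prices.** All residuals, partial sums, lookahead values and soft values are bounded by $K=n+1+R$. A sum of corrections can be evaluated exactly in $c_f=O(nRd)$ operations.

Let $X_j=\sum_{i\le j}\Delta_i$, with $X_{-1}=0$. We construct increasing bounds $c_j$ on the price of $X_j$ that hold at all iterations, starting from $c_{-1}=1$. The function $W_j$ has price $O(c_{j-1}+c_f)$. By Lemma 4(b), $U_j$ has price $2^{O(pk)}(c_{j-1}+c_f)$. The new partial sums satisfy

$$X'_0=U_0,\qquad X'_j=X'_{j-1}+\mathrm{clip}_{\alpha^j}(U_j-U_{j-1}).$$

Estimating each of the three terms with error $\sigma/3$ shows that we may take $c_j=2^{O(pk)}(c_{j-1}+c_f)$. Hence $c_n\le2^{O(pkn)}c_f$.

Each $y$ in Algorithm 1 is an explicit function plus a multiple of $X_j-X_{j-1}$, with coefficient at most $R\alpha^{-n}$. By Lemma 4(b), each $\Psi_{\pm y}$ has price at most $2^{O(pkn)}R^pc_f$.

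**Step 5: sampling.** To draw from $\bar\nu$, draw $s\sim\mu$ and a uniform sign, and accept with probability $e^{\Psi_{\xi y}(s)-2\eta R}\in[e^{-4\eta R},1]$. Following $\pi_\xi$ for a geometric number of steps then gives a draw from $\bar\rho$. One more step of the process gives a stationary transition.

These acceptance and action choices are the only places where training evaluates non-explicit functions. Their expected number is at most

$$Q=T(n+1)R\,(N_0+N_1)\cdot O(e^{4\eta R}+1/\delta).$$

Make each choice from an estimate of $\Psi_{\xi y}(s)$ or $(\mathcal T_a\Psi_{\xi y}(s))_a$ with expected maximum error $\sigma=\epsilon^2/(128Q)$, capping acceptance probabilities at one. Each choice can then be coupled to the exact choice except with probability $2\sigma$. Stop training and output any policy if more than $8Q/\epsilon$ choices are needed.

By Markov's inequality and a union bound, the implementation agrees with the exact run except with probability $\epsilon/4$. Since returns lie in $[0,1]$, Steps 2 and 3 give $\mathbb EJ(\hat\pi)\ge J^*-\epsilon-u\kappa$.

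The number of updates is $T(n+1)R\le c(H/k)\Lambda^3$. Both $n$ and $\log(1/\sigma)$ are $O(\Lambda/\lambda)$, the latter up to an additive constant depending on $A$ and $\lambda$. The regressions take time polynomial in $d$ and $N_1$. Step 4 and Lemma 4(a) therefore bound the cost by $c\exp(O(pk\Lambda/\lambda))$. This proves (a).

**Step 6: part (b).** If $u\ge c\Lambda^3$, apply (a) with $k=\lceil cH\Lambda^3/u\rceil\le H$. Otherwise make no updates, and apply Step 3 to $V=\mathcal B^{t}0$ with $t=\lceil H\log(16H/\epsilon)\rceil$. By Lemma 4 the logarithm of the cost is $O_{A,\lambda}(H\Lambda)$, which is $O_{A,\lambda}(H\Lambda^4/(u+1))$ in this case. ∎

### A.6 Proof of Theorem 2

**The MDPs.** Put $q=1/(2000BH)$. A state consists of a clock $\tau\in\{0,\dots,2H-1\}$ and a label in $\{1,\dots,n_0\}$, where $n_0$ is a large multiple of $4/q$. The clock advances cyclically.

At each clock value, a fraction $q/2$ of the labels have class *good*, and the others have class *bad*. Half of the good labels have key 1 and half have key 2. These assignments are uniformly random, independent across clock values, and unknown to the planner. The actions are $0,1,2$:

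- After action 0, the next class is good with probability $q$.
- After action 1 or 2, the next class is good exactly when the current state is good and the action is its key.

The next label is uniform within its class. The reward is 1 at good states with $\tau\ge H$ and 0 elsewhere.

Let $\mu_0$ be uniform on good states with $\tau=0$, and let $\mu$ be uniform on all states. Every state has probability at most $2/(qn_0)$ at every time. Assumption 2 therefore holds with $C=4H/q=8000BH^2$.

**The learner.** Let $\ell=\lfloor(H-2)/(2u+2)\rfloor$ and $I_i=\{\tau:i\ell<\tau<H-i\ell\}$. The set $I_{u+1}$ is nonempty. A *cell* is the set of states with a given clock and class. Let $E_i$ be the set of good states with clock in $I_i$.

In round $i\ge1$, the *scheduled* features are the indicators of the cells, with the two cells merged at each clock value in $I_i$. The learner returns them unless more than $1/100$ of the submitted pairs start in $E_i$. In that case it returns the indicators of all $4H$ cells.

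To check Assumption 1, take $h$ as in (2), and let $\bar h$ be its uniform average on each cell. A transition without a restart lands uniformly within its cell, given the previous state. Hence $\|h-\bar h\|^2\le2\mathcal E(h)+4\delta$.

If $\rho(E_i)\le1/50$, replacing $\bar h$ on $E_i$ by its value on the corresponding bad cell adds at most $4/50$ to this bound. So, both for the scheduled features in this case and for the full set of indicators,

$$\|\Pi h\|^2\ge\tfrac12-2\mathcal E(h)-\lambda-\tfrac4{50}\ge0.37-2\mathcal E(h),$$

which implies (2). If $\rho(E_i)>1/50$, Hoeffding's inequality shows that the scheduled features are returned with probability at most $e^{-N_0/5000}$.

**Removing the labels.** Generate the MDP by applying a uniformly random permutation to a fixed assignment at each clock value. For any fixed number of calls, the probability that some state is drawn twice tends to zero as $n_0\to\infty$. Until this happens, each new label is uniform among the unused ones, whatever its class and key.

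Up to an error of $0.01$ in total variation, we may therefore work in a model where each call creates a new node with an uninformative label and an independent uniform key. The keys of bad nodes have no effect.

**Claim.** *Let $0\le i\le u$. Suppose a procedure makes at most $N$ calls, is told the class of every node with clock outside $I_i$, and then names a node. That node lies in $E_{i+1}$ with probability at most $q+(N+1)2^{-\ell}$.*

Put $\tau_-=i\ell$ and $\tau_+=H-i\ell$. Call a node a *root* if it has clock $\tau_-$, or if it has clock in $(\tau_-,\tau_+-\ell)$ and was created by $\mu$ or by action 0. Its *tree* consists of itself and the nodes reached from it by actions 1 and 2, up to clock $\tau_+$. Every node with clock in $I_{i+1}$ lies in exactly one tree.

Let $Y$ consist of the keys of tree nodes with clock below $\tau_+$ and the classes of roots with clock above $\tau_-$. The observations depend on $Y$ only through the classes of tree nodes at clock $\tau_+$. Consider the modified experiment in which all those nodes are declared bad. Its transcript is independent of $Y$.

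The two experiments agree unless some path from a root to clock $\tau_+$ uses the correct key at every step. There are at most $N$ such paths, each of length at least $\ell$. By independence in the modified experiment, this event has probability at most $N2^{-\ell}$.

In the modified experiment, consider a named node with clock in $I_{i+1}$. If its root has clock above $\tau_-$, it is good with probability at most $q$. Otherwise it is good with probability at most $2^{-\ell}$. This proves the claim.

**Conclusion.** Suppose the planner has cost at most $N_c\ge1$. Its training and the first $H$ steps of an episode make at most $N=(H+1)(N_c+1)$ calls, counting the episode's own transitions. Assume that $(N+1)2^{-\ell}\le q$. Then $\ell\ge1$, so $u\le H$.

Run the planner with the scheduled features, and consider three events.

- Some submitted list would make the learner leave its schedule. Apply the claim to a random element of each list and use Markov's inequality. This event has probability at most $200uBq$.
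- The episode is in a good state at a fixed time in $I_{u+1}$. By the claim, this has probability at most $2q$.
- Action 0 produces a good state during the first $2H$ steps of the episode. This has probability at most $2Hq$.

These probabilities and the error $0.01$ sum to less than $0.2$. With probability at least $0.8$, the episode is therefore bad at all times $H,\dots,2H-1$. The optimal policy is always good and collects every available reward. The expected suboptimality, averaged over the family, is at least

$$0.8\,(\gamma^H-\gamma^{2H})\ge0.8\cdot\tfrac3{16}>\tfrac1{10}.$$

A successful planner must thus have $N+1>q2^\ell$. Since $\ell\ge H/(2u+2)-2$, the theorem follows. ∎

### A.7 Proof of Theorem 3

Both parts modify the MDPs of A.6 with $B=1$ and $u=0$.

(a) Add a visible register with $d'$ values, uniform under $\mu_0$ and $\mu$. At each step it is redrawn uniformly with probability $1/2$. It affects nothing else.

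After relabeling at each clock value, the uniform policy's transition matrix is the tensor product of the cyclic shift, the register chain and a label chain. In the label chain, the next class is good with probability $(1+q)/3$ from a good label and $q/3$ from a bad one. Since a fraction $q/2$ of the labels are good, this chain is symmetric, with eigenvalues $1$, $1/3$ and $0$.

For the chain with restart law $\mu$, the functions of the clock and register form an invariant subspace of $L$. On its orthogonal complement, $L\succeq(1-\beta/3)I$. The functions of the register alone supply $d'$ eigenvalues that are at most $1-\beta/2$.

Hence the $d'$ bottom eigenvectors are functions of the clock and register. We take the same ones for all assignments. They carry no information about classes or keys, so the lower bound of A.6 applies.

The half of the kernel that redraws the register has rank at most $4H$. By Lemma 1(b), every restart chain has $\lambda_{4H+1}\ge1/4=20\lambda$. Its $4H$ bottom eigenvectors span the same space as a minimizer of (1), so they satisfy (2). Theorem 1(a) with $k=1$ gives the upper bound.

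(b) Replace each transition, with probability $\theta=40\lambda\le1/2$, by a draw from $\mu$. By Lemma 1 with $d=1$, the constant feature satisfies (2). Updates then convey no information. A planner for this MDP can be simulated in the original MDP with the same number of calls.

Consider the policy that plays the key at good states and action 0 at bad states. Couple its episode to the planner's, using the same replacements and the same coins for action 0. It is then good whenever the planner is good.

With probability $(1-\theta)^{2H}$ there is no replacement during the first $2H$ steps. Conditionally on this event, the argument of A.6 applies. Expected suboptimality $\epsilon=(1-\theta)^{2H}/10$ therefore requires cost $\Omega(2^{H/2}/H^2)$. Since $\log(CH/\epsilon)\le160\lambda H+O(\log H)$, this is $(CH/\epsilon)^{\Omega(1/\lambda)}$ for sufficiently large $H$. ∎
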